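# Lax Bisimulation Is Symmetry in Noisy Navigation up to Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the lax bisimulation metric of Taylor, Precup and Panangaden (2008) can detect anything other than symmetry in a navigation task. We consider an agent that moves in $\mathbb R^n$ under Gaussian noise, pays for the length of its steps, and collects an arbitrary bounded continuous reward. We prove that for $n\le5$, two states are at distance zero exactly when a reward-preserving rigid motion takes one to the other, and that this fails for every $n\ge6$. The same threshold decides whether small distance implies approximate symmetry. The six-dimensional counterexample is a formation task for three robots in the plane. The proof also shows that every Laplacian algebra of polynomials in at most five variables is the ring of invariants of a compact group.

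## 1 Introduction

A standard way to reduce a Markov decision process (MDP) is to merge states that behave alike. Bisimulation (Givan et al., 2003) and its metrics (Ferns et al., 2004) compare states under the same action, while MDP homomorphisms (Ravindran & Barto, 2001) may pair different actions. Taylor et al. (2008) connected the two approaches through the *lax bisimulation metric*, which vanishes exactly when some homomorphism merges the two states. It has since been used to learn abstractions in continuous control (Panangaden et al., 2024).

Lax bisimulation is meant to capture symmetry as well as other regularities. However, the example of Taylor et al. is a noisy navigation task whose natural abstract states are the orbits of a symmetry group. Group orbits are also what equivariant architectures exploit (van der Pol et al., 2020), and they appear as the bisimilarity classes of one-dimensional Brownian motions computed by Chen et al. (2019). It is easy to build an unstructured MDP with a homomorphism and no symmetry. The question is whether anything similar can happen in navigation, where the dynamics are fixed and only the reward can be chosen.

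The closest earlier work is in geometry. Mendes & Radeschi (2020, 2023) showed that equidistant partitions of spheres into submanifolds correspond to polynomial algebras closed under the Laplacian; Lin et al. (2025) study this correspondence on compact homogeneous spaces. A partition of a sphere is known to come from a group when its classes are finite (Mendes & Radeschi, 2020), or when they are the connected leaves, of dimension at most three, of a singular Riemannian foliation (Gromoll & Grove, 1988; Radeschi, 2012). Boltner (2007) studied Euclidean partitions with connected classes. These results do not settle our question, because bisimilarity classes can be both unbounded and disconnected.

In this paper, we show that the answer depends on the dimension. First, we describe lax bisimilarity by an algebra of analytic functions closed under the Laplacian. Next, we prove that up to dimension five, the classes of any such algebra are orbits of rigid motions. We deduce that in these dimensions the lax metric is uniformly equivalent to a direct measure of asymmetry. Finally, we use a classical quartic of Cartan (1940) to show that five cannot be replaced by six.

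## 2 Background

The state space $S$ is a disjoint union of finitely many copies of $\mathbb R^n$, called *rooms*. Having several rooms lets us compare different tasks. The action set $A$ is a compact metric space. The reward $R(x,a)$ is bounded and continuous, and the transition law $P(x,a,\cdot)$ is continuous in total variation. Fix $\sigma>0$, and let $N_x$ be the Gaussian with mean $x$ and covariance $\sigma^2I$ in the room of $x$.

**Definition 1.** An action $a_0$ is *idle* if $P(x,a_0,\cdot)=N_x$ and $R(x,a_0)>R(x,a)$ for all $x$ and all $a\ne a_0$. A *navigation task* is an MDP in which $A$ is the closed unit ball of $\mathbb R^n$ and
$$P(x,a,\cdot)=N_{x+a},\qquad R(x,a)=r(x)-\kappa(|a|).$$
Here $r$ is bounded and continuous, and the step cost $\kappa$ is continuous with $\kappa(0)=0<\kappa(t)$ for $t>0$. Thus $a=0$ is idle.

The following definitions are those of Taylor et al. (2008), read on a continuous state space. An equivalence relation is a *lax bisimulation* if, whenever it relates $x$ and $y$, each action $a$ has a match $b$ such that $R(x,a)=R(y,b)$ and $P(x,a,X)=P(y,b,X)$ for all Borel unions of classes $X$.

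Fix $c_r>0$ and $0<c_p<1$. For a bounded continuous pseudometric $d$, let $K(d)(\mu,\nu)$ be the supremum of $\int f\,d\mu-\int f\,d\nu$ over functions that are 1-Lipschitz for $d$. Put
$$\delta(d)((x,a),(y,b))=c_r|R(x,a)-R(y,b)|+c_pK(d)(P(x,a,\cdot),P(y,b,\cdot)).$$
Let $F(d)(x,y)$ be the Hausdorff distance under $\delta(d)$ between $\{x\}\times A$ and $\{y\}\times A$. Our assumptions make $F(d)$ continuous, and Kantorovich duality makes $F$ a $c_p$-contraction in the uniform norm. Its fixed point $d_{fix}=\lim_m F^m(0)$ is the *lax bisimulation metric*. We write $x\sim y$ when $d_{fix}(x,y)=0$.

We will use one measure-theoretic fact twice.

(∗) *If $\Phi:S\to\mathbb R^{\mathbb N}$ is continuous and two distributions $\mu,\nu$ have the same image under $\Phi$, then they agree on every Borel union $X$ of fibers of $\Phi$.*

Indeed, for compact $C\subseteq X$ we have $\mu(C)\le\mu(\Phi^{-1}\Phi C)=\nu(\Phi^{-1}\Phi C)\le\nu(X)$. Inner regularity and symmetry give the claim.

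**Lemma 2.** *The relation $\sim$ is the largest lax bisimulation.*

*Proof:* Suppose $d$ vanishes on a lax bisimulation. Then $d$-Lipschitz functions are constant on its classes, so $F(d)$ vanishes on it too. By induction and passage to the limit, so does $d_{fix}$.

Conversely, let $x\sim y$. By compactness, each action at $x$ has a match at $y$ at $\delta(d_{fix})$-distance zero. Take $\Phi=(d_{fix}(\cdot,z_j))_j$ with $(z_j)$ dense in $S$. Lipschitz functions of finitely many coordinates of $\Phi$ have equal integrals under the two transition laws, so (∗) applies. ⋄

A *rigid motion* is an isometry from a room onto a room. A *symmetry* of a navigation task is a rigid motion $g$ with $r\circ g=r$. If $O$ is its linear part, matching $a$ with $Oa$ gives $F^m(0)(z,gz)=0$ for all $m$, so $gz\sim z$.

Nothing is gained by allowing nonlinear symmetries. A bimeasurable automorphism of the MDP preserves the idle action, and hence the total variation distance between $N_x$ and $N_{x'}$. That distance determines $|x-x'|$, so the automorphism is rigid on each room.

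## 3 Lax bisimulation and Laplacian algebras

We now translate lax bisimulation into a form in which actions no longer appear. The next definition adapts that of Mendes & Radeschi (2020), whose algebras consist of polynomials and contain $|x|^2$.

**Definition 3.** A *Laplacian algebra* is an algebra $\mathcal A$ of real-analytic functions on $S$ that contains the constants and is closed under $\Delta$. We write $x\equiv y$ if $f(x)=f(y)$ for all $f\in\mathcal A$.

Such an algebra also contains the inner products of its gradients, since
$$2\langle\nabla f,\nabla h\rangle=\Delta(fh)-f\Delta h-h\Delta f.\tag{1}$$

**Lemma 4.** *Let $x\equiv y$. For every $a\in\mathbb R^n$ there is $b$ with $|b|=|a|$ and $x+a\equiv y+b$. Moreover, $N_x$ and $N_y$ agree on Borel unions of classes.*

*Proof:* For $f\in\mathcal A$, the average of $f(x+tu)$ over unit vectors $u$ is analytic in $t\in\mathbb R$. By Pizzetti's formula, its Taylor coefficients at zero are universal multiples of the numbers $\Delta^jf(x)$. Hence $f$ has equal averages on spheres of equal radius about $x$ and $y$.

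Since $S\times S$ is second countable, countably many $f_j\in\mathcal A$ define $\equiv$. Let $\Phi=(f_j)_j$. The images under $\Phi$ of the uniform distributions on the two spheres have compact support and equal mixed moments, so they coincide. Their supports are the images of the spheres, which proves the first claim. For the second, integrate over the radius and use (∗). ⋄

**Theorem 5.**

*(a) In an MDP with an idle action, $\sim$ is the relation $\equiv$ of some Laplacian algebra.*

*(b) In a navigation task, if $r$ is constant on the classes of a Laplacian algebra, then $\equiv$ is a lax bisimulation.*

*Proof:* For (b), match $a$ with the action $b$ from Lemma 4. Then apply the second part of that lemma to $x+a\equiv y+b$.

For (a), call a function *invariant* if it is bounded, continuous and constant on $\sim$-classes. Let $T_t$ be convolution with the Gaussian of covariance $t\sigma^2I$. If $x\sim y$, then $R(x,A)=R(y,A)$, so the idle action can only be matched with itself. Thus $T_1$ preserves invariance.

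Fix an invariant $f$ and states $x\sim y$. The function $G(t)=T_tf(x)-T_tf(y)$ vanishes at all positive integers. It extends holomorphically to $\operatorname{Re}t>0$, and integrating the modulus of the complex Gaussian kernel gives
$$|G(t)|\le2\|f\|_\infty\,(|t|/\operatorname{Re}t)^{n/2}.$$
So $G(t)/t^n$ is bounded on $\operatorname{Re}t>1/2$. The zeros of a nonzero bounded holomorphic function there satisfy the Blaschke condition $\sum_j(\operatorname{Re}t_j-\frac12)/(1+|t_j|^2)<\infty$, which the integers violate. Hence $G=0$, and every $T_t$ preserves invariance.

Let $\mathcal A$ be the algebra of invariant analytic functions whose derivatives of each order are bounded. It is closed under $\Delta$, because $\Delta f=\lim_{t\to0}2(T_tf-f)/(\sigma^2t)$. It contains the functions $T_td_{fix}(x,\cdot)$, which tend pointwise to $d_{fix}(x,\cdot)$ as $t\to0$. So it separates the $\sim$-classes. ⋄

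## 4 Rigidity up to dimension five

This section proves the geometric statement behind our main result.

**Theorem 6.** *Let $n\le5$, let $\mathcal A$ be a Laplacian algebra, and let $x\equiv y$. Then there is a rigid motion $g$ with $gx=y$ and $gz\equiv z$ for all $z$ in the room of $x$.*

We show that a generic class bends in the same way at all of its points, and then integrate. This strategy goes back to Cartan (1939) and to Gromoll & Grove (1988). Here it must also compare points on different components of a class.

**Reduction to regular classes.** Discard all rooms except those of $x$ and $y$. The *rank* of a point is the dimension spanned there by the gradients of members of $\mathcal A$. By (1), it is constant on classes. By Lemma 4, its maximum $k$ is attained in each remaining room. Points of rank $k$ are called *regular*, and they are dense by analyticity.

It suffices to treat regular $x$. Otherwise, choose regular $x_j\to x$, and use Lemma 4 to find $y_j\equiv x_j$ with $y_j\to y$. A subsequence of the corresponding rigid motions converges, and the limit works because $\equiv$ is closed.

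So let $L$ be the class of a regular point $x$. Choose $f_1,\dots,f_k\in\mathcal A$ whose gradients $X_i$ are orthonormal at $x$. By (1), they are orthonormal all along $L$. Near a point of $L$ they span all gradients, so every member of $\mathcal A$ is locally a function of $\Psi=(f_1,\dots,f_k)$. Thus $L$ is a closed embedded submanifold of dimension $\ell=n-k$, with normal frame $X_1,\dots,X_k$.

Write $X_\xi=\sum_i\xi_iX_i$. For $u$ tangent to $L$, decompose the Euclidean derivative as
$$D_uX_i=-Q_iu+\sum_j\omega_{ij}(u)X_j,\qquad \omega_{ij}(u)=\langle W_{ij},u\rangle.$$
The $Q_i$ are the symmetric shape operators, and the $W_{ij}=-W_{ji}$ are tangent vectors. Put $Q_\xi=\sum\xi_iQ_i$ and $W_{\xi\eta}=\sum\xi_i\eta_jW_{ij}$. Let $\nabla_u$ be the covariant derivative on $L$. The equations of Gauss (for orthonormal $u,v$), Codazzi and Ricci read
$$\sec(u,v)=\sum_i\big(\langle Q_iu,u\rangle\langle Q_iv,v\rangle-\langle Q_iu,v\rangle^2\big),\tag{2}$$
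$$(\nabla_uQ_i)v-(\nabla_vQ_i)u=\sum_j\big(\omega_{ij}(u)Q_jv-\omega_{ij}(v)Q_ju\big),\tag{3}$$
$$\langle\nabla_uW_{ij},v\rangle-\langle\nabla_vW_{ij},u\rangle=\langle[Q_i,Q_j]u,v\rangle+\sum_m(\omega_{im}\wedge\omega_{mj})(u,v).\tag{4}$$

The first lemma holds in every dimension.

**Lemma 7.** *For $\xi,\eta\in\mathbb R^k$ and $m\ge0$, the following do not depend on $p\in L$:*

*(i) the class of $p+X_\xi(p)$;*

*(ii) $\operatorname{tr}Q_\xi^m$;*

*(iii) $\langle Q_\xi^mW_{\xi\eta},W_{\xi\eta}\rangle$.*

*Proof:* We claim that $D^mf(\nabla h_1,\dots,\nabla h_m)\in\mathcal A$ for all $f,h_1,\dots,h_m\in\mathcal A$. For $X=\nabla h$,
$$D^{m+1}f(X,\dots,X)=\big\langle X,\nabla[D^mf(X,\dots,X)]\big\rangle-m\,D^mf\big(\tfrac12\nabla|X|^2,X,\dots,X\big).$$
The claim follows by induction, (1) and polarization. Hence the analytic function $t\mapsto f(p+tX_\xi(p))$ has the same Taylor series for every $p\in L$, which proves (i).

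Near any point of $L$, use tubular coordinates $z=\pi(z)+X_{\zeta(z)}(\pi(z))$, with $\pi(z)\in L$ and $\zeta(z)\in\mathbb R^k$ small. By (i), $\Psi=\psi\circ\zeta$ for a map $\psi$ that is the same in all these neighborhoods, and $D\psi(0)=I$. So $\zeta=\psi^{-1}\circ\Psi$.

By the chain rule, the Laplacian and the squared gradient of a smooth function of $\zeta$ are fixed functions of $f_i$, $\Delta f_i$ and $\langle\nabla f_i,\nabla f_j\rangle$. By (i), their values at $p+X_\xi(p)$ agree for any two given points $p$, once $\xi$ is small.

At $p+X_\xi(p)$, the derivative $D\pi$ is orthogonal projection onto $T_pL$ followed by $(I-Q_\xi)^{-1}$. Since $\nabla\frac12|\zeta|^2=z-\pi(z)$ and $\langle\eta,\zeta\rangle=\langle z-\pi(z),X_\eta(\pi(z))\rangle$, we obtain
$$\Delta\tfrac12|\zeta|^2=n-\operatorname{tr}(I-Q_\xi)^{-1},\qquad |\nabla\langle\eta,\zeta\rangle|^2=|\eta|^2+|(I-Q_\xi)^{-1}W_{\xi\eta}|^2.$$
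Comparing terms of equal degree in $\xi$ gives (ii) and (iii). ⋄

In low dimension, these quantities determine $Q$ and $W$.

**Lemma 8.** *Let $n\le5$. At any two points of $L$ there are orthonormal tangent bases in which all $Q_i$ and $W_{ij}$ have the same entries.*

*Proof:* Primes denote data at the second point. We use two elementary facts. Linear maps into $\mathbb R^m$ with equal pointwise norms differ by an orthogonal map. Real polynomials with equal squares agree up to one global sign.

Suppose $W=0$ at one point. Then $W=0$ on $L$ by (iii), and the $Q_i$ commute by (4). By (ii), the polynomial $\det(I-Q_\xi)$ is the same at both points. Its linear factors give the joint eigenvalues with their multiplicities, so eigenbases work.

If $W\ne0$, then $k\ge2$ and $1\le\ell\le3$.

*Case $\ell=1$.* Here (ii) gives $Q=Q'$ and (iii) gives $W=\pm W'$. Reverse the basis vector if necessary.

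*Case $\ell=2$.* We have $k\le3$, and we may pad with zeros to make $k=3$. Then $W_{\xi\eta}=w(\xi\times\eta)$ for a linear map $w$. By (iii), we can choose bases with $w=w'$. The symmetric matrix $E_\xi=Q_\xi-Q'_\xi$ is traceless, and (iii) gives
$$\langle E_\xi w(\nu),w(\nu)\rangle=0\quad\text{whenever }\xi\perp\nu.$$
Traceless symmetric $2\times2$ matrices form a plane, so $E_{\xi_0}=0$ for some $\xi_0\ne0$. If $\nu\not\perp\xi_0$, then $\nu^\perp$ and $\xi_0$ span $\mathbb R^3$, and the identity holds for all $\xi$. By continuity, it holds for all $\xi$ and $\nu$.

If $w$ is onto, this gives $E=0$. Otherwise, take the first basis vector in the image of $w$. Then $Q_\xi$ and $Q'_\xi$ have equal diagonals. By (ii), their off-diagonal entries agree up to a global sign. Reversing the second basis vector corrects that sign and leaves $w$ unchanged.

*Case $\ell=3$.* Now $k=2$. Take $e=W_{12}/|W_{12}|$ as first basis vector, identify $e^\perp$ with $\mathbb C$, and write
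$$Q_\xi=\begin{pmatrix}\alpha&b^{\mathsf T}\\ b&C\end{pmatrix},\qquad Cv=hv+s\bar v.$$
Here $\alpha,h$ are real and $b,s$ are complex linear forms in $\xi\in\mathbb R^2$. Lemma 7 determines $|W_{12}|$ and
$$\langle Q_\xi e,e\rangle=\alpha,\qquad\langle Q_\xi^2e,e\rangle=\alpha^2+|b|^2,\qquad\langle Q_\xi^3e,e\rangle=\alpha^3+(2\alpha+h)|b|^2+\operatorname{Re}(s\bar b^2),$$
$$\operatorname{tr}Q_\xi=\alpha+2h,\qquad\operatorname{tr}Q_\xi^2=\alpha^2+2|b|^2+2h^2+2|s|^2.$$
So $\alpha$, $h$, $|b|$, $|s|$ and $\operatorname{Re}(s\bar b^2)$ agree at the two points. Choose bases with $b=b'$.

If $b=0$, a rotation or reflection of $e^\perp$ makes $s=s'$. If $b\ne0$, the polynomials $s\bar b^2$ and $s'\bar b^2$ have equal real parts and equal moduli. Hence either $s=s'$, or $s'\bar b^2=\bar sb^2$ identically. The latter leaves two possibilities.

- If $b$ has real rank one, rotate both bases to make it real. Then $s'=\bar s$, and complex conjugation gives the required basis.
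- If $b$ has real rank two, then $b$ and $\bar b$ are coprime in $\mathbb C[\xi_1,\xi_2]$. So $b^2$ divides the linear form $s'$, which forces $s'=s=0$. ⋄

Fix these common entries, and call an orthonormal tangent frame *adapted* if it realizes them. Smooth adapted frames exist near every point, because the orbit map of $O(\ell)$ has smooth local sections. Let $\theta(u)$ be the skew connection matrix of such a frame, so that $\nabla_uQ_i=[\theta(u),Q_i]$ and $\nabla_uW_{ij}=\theta(u)W_{ij}$.

**Lemma 9.** *Let $n\le5$. At least one of the following holds:*

*(P) all $Q_i$ and $W_{ij}$ are parallel on $L$;*

*(C) near any two points of $L$ there are adapted frames with the same constant connection coefficients.*

*Proof:* If $\ell\le1$, then $\theta=0$ and (C) holds. Assume $\ell\ge2$. Let $\tau$ be the difference of the maps $\theta:\mathbb R^\ell\to\mathfrak{so}(\ell)$ at two points. The right-hand sides of (3) and (4) are the same at both, so
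$$[\tau(u),Q_\xi]v=[\tau(v),Q_\xi]u,\tag{5}$$
$$\langle\tau(u)W_{ij},v\rangle=\langle\tau(v)W_{ij},u\rangle.\tag{6}$$
Whenever these equations force $\tau=0$, (C) holds.

We first solve (5). It says that the form $\langle[\tau(u),Q_\xi]v,w\rangle$, which is symmetric in $v$ and $w$, is totally symmetric. In an eigenbasis of $Q_\xi$ its entries are $(\lambda_b-\lambda_c)\tau_{abc}$, where $\tau_{abc}=\langle\tau(e_a)e_b,e_c\rangle$. By total symmetry, an entry vanishes unless $\lambda_a,\lambda_b,\lambda_c$ are all different. This has two consequences.

- (A) If $Q_\xi$ has at most two distinct eigenvalues, then $[\tau(u),Q_\xi]=0$ for all $u$.
- (B) If $\ell=3$ and $Q_\xi$ has three distinct eigenvalues, then there is a number $t$ with $\tau_{abc}=t/(\lambda_b-\lambda_c)$ for distinct $a,b,c$. All other entries vanish.

*Case $W=0$.* By (3), $\theta$ itself solves (5). If the commuting operators $Q_i$ have at most two joint eigenspaces, (A) gives (P).

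Otherwise $\ell\ge3$. A Euclidean hypersurface with constant principal curvatures has at most two distinct ones (Segre, 1938; see Cecil & Ryan, 2015, Chapter 3), so $k\ne1$. Hence $\ell=3$ and $k=2$. Take the $Q_i$ diagonal and choose $\xi$ so that $Q_\xi$ has distinct eigenvalues. Then $\theta$ has the form (B), with $t$ a smooth function. Using $\nabla_{e_a}e_a=0$ in the definition of curvature, we get
$$\sec(e_1,e_2)=-\theta_{123}\theta_{231}+(\theta_{123}+\theta_{231})\theta_{312}=\frac{2t^2}{(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}.$$
By (2), $t^2$ has one value on all of $L$. Reversing $e_1$ keeps a frame adapted and changes the sign of $t$. So (C) holds.

*Case $W\ne0$, $\ell=2$.* If some $Q_\xi$ is not scalar, no nonzero skew matrix commutes with it, and (A) gives $\tau=0$. If the $W_{ij}$ span the tangent plane, then $\langle\tau(u)w,v\rangle$ is symmetric in $u,v$ by (6) and skew in $w,v$. Such a form vanishes. In the remaining situation, every $Q_i$ is a constant scalar and every $W_{ij}$ is a constant multiple of one unit vector field $e$ on $L$. We return to it below.

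*Case $W\ne0$, $\ell=3$.* Suppose some $Q_\xi$ has three distinct eigenvalues. Substituting (B) in (6), with $u=e_a$ and $v=e_c$, gives
$$\langle W_{12},e_b\rangle\,t\left(\frac1{\lambda_b-\lambda_c}-\frac1{\lambda_b-\lambda_a}\right)=0$$
for all distinct $a,b,c$. Since $W_{12}\ne0$, we get $t=0$ and $\tau=0$.

Suppose instead that every $Q_\xi$ has a repeated eigenvalue. Then $Q_\xi$ is scalar for some $\xi\ne0$. To see this, write $Q_i=\alpha_iI+\beta_iu_iu_i^{\mathsf T}$ with $|u_i|=1$, where we may assume $\beta_1\beta_2\ne0$. Up to a scalar matrix, $Q_1/\beta_1-Q_2/\beta_2$ equals $u_1u_1^{\mathsf T}-u_2u_2^{\mathsf T}$, which either vanishes or has three distinct eigenvalues.

Rotate $(f_1,f_2)$ so that $Q_2$ is a constant scalar, and put $e=W_{12}/|W_{12}|$. Equation (3), with $i=2$, $u=e$ and $v\perp e$, gives $Q_1v=0$. So $Q_1$ is a constant multiple of $ee^{\mathsf T}$.

*The two remaining situations.* In both, the $W_{ij}$ are constant multiples of $e$, and each $Q_i$ is a constant multiple of $I$ or of $ee^{\mathsf T}$. It suffices to show that $e$ is parallel.

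By (2), $L$ has nonnegative curvature. By (4), $\nabla e$ is symmetric, and therefore $\nabla_ee=0$. Along an integral curve of $e$, Bochner's identity for $h=\operatorname{div}e$ gives
$$h'=-|\nabla e|^2-\operatorname{Ric}(e,e)\le-h^2/\ell.$$
The curve exists for all time, since $L$ is closed in $S$. A nonzero solution of this inequality blows up in finite forward or backward time. Thus $h=0$, so $\nabla e=0$ and (P) holds. ⋄

*Proof of Theorem 6:* Take adapted frames at $x$ and $y$, chosen as in Lemma 9 if (C) holds. Let $g$ be the rigid motion taking $x$ to $y$, and the full frame $(e_a,X_i)$ at $x$ to the one at $y$.

For small $u\in\mathbb R^\ell$, follow the curve in $L$ that starts at $x$ and satisfies $p'=\sum_a u_ae_a$. Under (C), the $e_a$ are the adapted frame fields. Under (P), the curve is a geodesic and the $e_a$ are transported in parallel. In either case, $(p,e_a,X_i)$ solves a linear differential equation with constant coefficients. The coefficients are the same when we start at $y$, so $g$ carries the first solution to the second.

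The endpoints $p=p(1)$ fill a neighborhood of $x$ in $L$. For these points $gp\in L$, and Lemma 7(i) gives
$$g(p+X_\xi(p))=gp+X_\xi(gp)\equiv p+X_\xi(p).$$
So each $f\in\mathcal A$ satisfies $f\circ g=f$ on an open set. By analyticity, this holds on the whole room. ⋄

Combining Theorems 5(a) and 6 gives our main result.

**Theorem 10.** *Let $n\le5$. In any MDP with an idle action, $d_{fix}(x,y)=0$ if and only if some rigid motion $g$ satisfies $gx=y$ and $gz\sim z$ throughout the room of $x$. In a navigation task, $d_{fix}(x,y)=0$ if and only if a symmetry takes $x$ to $y$.*

*Proof:* The first statement is immediate from the two theorems. For the second, $gz\sim z$ implies $r(gz)=r(z)$, because $r(z)=\max_aR(z,a)$. The converse was noted in Section 2. ⋄

The first statement assumes only continuity of the other actions. They may be finitely many compass moves, or have nonlinear, state-dependent effects. In that generality we do not claim that $g$ permutes them.

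Theorem 6 also has a consequence in invariant theory. Mendes & Radeschi (2023) proved that a Laplacian algebra of polynomials containing $|x|^2$ contains every polynomial that is constant on its classes.

**Corollary 11.** *For $n\le5$, every Laplacian algebra of polynomials on $\mathbb R^n$ containing $|x|^2$ is the ring of invariants of a compact subgroup of $O(n)$.*

*Proof:* The rigid motions that fix every member of the algebra preserve $|x|^2$, so they form a closed subgroup of $O(n)$. By Theorem 6, its orbits are the classes. Now apply the quoted result. ⋄

## 5 The metric and approximate symmetry

We now pass from distance zero to small distance. Fix $n,\sigma,\kappa,c_r$ and $c_p$. In this section, we consider navigation tasks in which $r$ takes values in $[0,1]$ and is 1-Lipschitz on each room.

**Definition 12.** The *asymmetry* of two states is
$$\operatorname{asym}(x,y)=\min_{g:\,gx=y}\ \sup_z\ e^{-|z-x|}\,|r(z)-r(gz)|,$$
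where $g$ ranges over rigid motions and $z$ over the room of $x$.

**Theorem 13.** *Along any sequence of such tasks and pairs of states, $\operatorname{asym}\to0$ implies $d_{fix}\to0$. The converse holds for all sequences if and only if $n\le5$.*

*Proof:* Let $\mathcal R$ be the set of 1-Lipschitz functions $\mathbb R^n\to[0,1]$, with the norm $\|r\|=\sup_ze^{-|z|}|r(z)|$. It is compact by the Arzelà–Ascoli theorem. Let $D(r,r')$ be the lax distance between the origins of two rooms with rewards $r$ and $r'$.

Adding rooms does not change existing distances, because Lipschitz functions extend from subsets. Also, $x$ is at distance zero from the origin of a new room with reward $r(x+\cdot)$. Hence $D$ is a pseudometric on $\mathcal R$, and
$$d_{fix}(x,y)=D\big(r(x+\cdot),\,r(y+\cdot)\big).$$

We show that $D$ is continuous. Let $r_j\to r$, and let $u_j(z)$ be the distance between the two copies of $z$ in rooms with rewards $r_j$ and $r$. Matching equal actions gives
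$$u_j(z)\le c_r|r_j(z)-r(z)|+c_p\max_{|a|\le1}\int u_j\,dN_{z+a}.$$
In particular, $u_j\le c_r/(1-c_p)$. Put $\bar u=\sup_M\limsup_j\sup_{|z|\le M}u_j(z)$. For $z$ in a bounded set, the measures $N_{z+a}$ are uniformly tight, so $\bar u\le c_p\bar u$ and $\bar u=0$. Thus $D(r_j,r)\to0$, and the triangle inequality gives joint continuity.

In the same coordinates, the asymmetry is the continuous function $\min_{O\in O(n)}\|r-r'\circ O\|$. Its zero set is contained in that of $D$. For $n\le5$, the two zero sets coincide by Theorem 10. Both implications now follow from the compactness of $\mathcal R\times\mathcal R$.

For $n\ge6$, a small multiple of the reward in Theorem 15 below gives $d_{fix}(x,y)=0<\operatorname{asym}(x,y)$. ⋄

The next example shows that the lax distance may have to be exponentially small before it certifies a given degree of symmetry.

**Proposition 14.** *In every dimension, for all small $\varepsilon$, there are states with $\operatorname{asym}\ge\varepsilon/4$ and $d_{fix}=O(e^{-\sigma^2/(8\varepsilon^2)})$.*

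*Proof:* Use two rooms. Define the *phase* of $z$, modulo $2\pi$, to be $z_1/(2\varepsilon)$ in the first room and $z_1/\varepsilon$ in the second. Let the reward be $\frac12+\varepsilon\sin(\text{phase})$, and compare the two origins.

For any $O\in O(n)$, the rewards at $z=\frac{\pi\varepsilon}2O^{-1}e_1$ in the first room and at $Oz$ in the second differ by at least $(1-1/\sqrt2)\varepsilon$. This bounds the asymmetry from below.

By translation symmetry, distances depend only on rooms and phases. Let $m$ be the largest distance between states of equal phase. After any action, the phase is within $\beta=O(e^{-\sigma^2/(8\varepsilon^2)})$ of uniform in total variation, by the Fourier series of the wrapped Gaussian. Matching equal actions gives $m\le c_p(m+2\beta\|d_{fix}\|_\infty)$ and $\|d_{fix}\|_\infty\le c_r/(1-c_p)$. So $m=O(\beta)$. ⋄

## 6 Illustration

Consider three robots in the plane, with joint position $z=(z_1,z_2,z_3)\in\mathbb C^3=\mathbb R^6$. Put
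$$\rho=\sum_j|z_j|^2,\qquad q=\sum_jz_j^2,\qquad\phi=2|q|^2-\rho^2.$$
The quartic $\phi$ defines a classical isoparametric family (Cartan, 1940; Nomizu, 1973), and the facts about it verified below are known. It equals $\rho^2$ when the robots lie on a line through the origin. It equals $-\rho^2$ when their spread about the origin is the same in all directions. A reward that increases with $\phi^2$ favors both extremes. For $n>6$, we append coordinates $w\in\mathbb R^{n-6}$.

**Theorem 15.** *Let $n\ge6$, and consider the one-room navigation task with $r=\phi^2e^{-\rho-|w|^2}$. For every noise level and step cost, the states*
$$x=(1,1,1),\qquad y=(1,e^{2\pi i/3},e^{4\pi i/3})\qquad(w=0)$$
*satisfy $d_{fix}(x,y)=0$, but no symmetry takes $x$ to $y$.*

*Proof:* Direct differentiation gives $\Delta\rho=12$, $|\nabla\rho|^2=4\rho$, $\Delta|q|^2=16\rho$ and $\big|\nabla|q|^2\big|^2=16\rho|q|^2$. With Euler's identity, these yield
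$$\Delta\phi=0,\qquad\langle\nabla\rho,\nabla\phi\rangle=8\phi,\qquad|\nabla\phi|^2=16\rho^3.$$
For $\chi=\phi^2$, we get
$$\Delta\chi=32\rho^3,\qquad\langle\nabla\rho,\nabla\chi\rangle=16\chi,\qquad|\nabla\chi|^2=64\rho^3\chi.$$
So $\rho$, $\chi$ and the coordinates of $w$ generate a Laplacian algebra, and $r$ is constant on its classes. We have $\rho(x)=\rho(y)=3$ and $\phi(x)=9=-\phi(y)$. By Theorem 5(b) and Lemma 2, $d_{fix}(x,y)=0$.

Suppose a symmetry $g$ takes $x$ to $y$. It fixes the center of mass of $r$, which is the origin, so it is orthogonal. Hence it preserves $\phi^2$, and $gx=y$ forces $\phi\circ g=-\phi$. It then preserves $|\nabla\phi|^2$, and so also $\rho$, $|w|^2$ and the subspace $\mathbb C^3$.

On $\mathbb R^3\subset\mathbb C^3$ we have $\phi=\rho^2$. Therefore $\phi=-\rho^2$, that is $q=0$, on the real three-dimensional space $g(\mathbb R^3)$. By polarization, $q$ vanishes on its complex span, which has complex dimension at least two. But a nondegenerate quadratic form on $\mathbb C^3$ vanishes on no complex plane. ⋄

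Thus three robots at one point face the same control problem as three robots at the corners of an equilateral triangle, although no automorphism of the MDP relates the two situations. The algebra $\mathbb R[\rho,\chi]$ also shows that Corollary 11 fails in dimension six.

Matching different actions is essential here. Ordinary bisimilarity of $x$ and $y$ would give $T_1r(x+a)=T_1r(y+a)$ on a ball, hence everywhere. Since $T_1$ is injective on bounded continuous functions, ordinary bisimulation detects only translations.

Two smaller examples show that Theorem 10 needs both the step cost and the noise.

*Free steps.* Let $\kappa=0$, $n=1$ and $r(x)=\sin2\pi x+\sin4\pi x$. From any state, the agent can aim at any point modulo 1, so equality of reward is a lax bisimulation. It relates $0$ and $1/2$, but the only symmetries are integer translations.

*No noise.* Let $\sigma=0$, $n=2$ and $r=e^{-h}$, where $h$ is the distance to a segment of length 2. On the circle of radius $t\le1$ about $x$, the values of $h$ fill the interval $[\max(h(x)-t,0),\,h(x)+t]$. So equality of $h$ is a lax bisimulation. Its classes are infinite, while the task has only four symmetries.

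## 7 Discussion and future work

We determined the dimensions in which lax bisimilarity coincides with symmetry for noisy navigation with a step cost. Up to dimension five, the quotient by the symmetry group is already the coarsest exact lax abstraction, whatever the reward. From dimension six on, the lax metric can merge states that every symmetry group keeps apart. The dimension is that of the joint state, so the threshold falls between two and three robots in the plane.

Several questions remain open. Theorem 13 rests on compactness, and we have no explicit bound to set against Proposition 14. We do not know whether every six-dimensional exception comes from Cartan's quartic. Our proofs also use Gaussian noise and rooms without walls. It would be useful to know what survives for other noise laws, for domains with obstacles, and for free steps when the reward vanishes at infinity.
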